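\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\topr}{\xrightarrow{p}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{center}
{\bf\LARGE Quantile Regression for ARMA-GARCH Models\\[4pt]
at and near the Singular Quantile Level}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An ARMA model with asymmetric GARCH (AGARCH) errors has one quantile level,
the median for symmetric innovations, at which the volatility parameters drop
out of the conditional quantile. At every other fixed level, quantile
regression is known to be $\sqrt n$-consistent under a finite variance. We
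prove that, for errors with tail index $\kappa>2$, it is $\sqrt n$-consistent
uniformly in the level if and only if the fourth moment is finite, and we find
the sharp uniform rate. For $2<\kappa<4$, the ARCH estimates collapse to zero
at the singular level and the quasi-likelihood ratio diverges polynomially.
Under a mild additional condition, the fitted quantile converges there at the
exact rate $n^{-2/(5-|\kappa-3|)}$, with a logarithmic factor at $\kappa=3$.
For AGARCH($1,1$) errors, we obtain the limit distribution. A weighted
estimator restores the uniform $\sqrt n$-rate and gives a test for the
singular level.
\end{abstract}

\noindent{\bf MSC2020 subject classifications}: Primary 62M10; secondary 62F12, 62G32.\\
\noindent{\bf Abbreviated title}: Quantile regression at the singular level

\section{Introduction}

The regression quantiles of Koenker and Bassett (1978) are a standard tool for
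financial time series, in good part because they are expected to tolerate
heavy tails. Their asymptotic theory was developed for ARCH and GARCH models
by Koenker and Zhao (1996), Xiao and Koenker (2009), Lee and Noh (2013) and
Zheng et al.\ (2018), and for recursive quantile specifications by Engle and
Manganelli (2004). Noh and Lee (2016) estimated the conditional location and
scale jointly. For ARMA-AGARCH models, they obtained $\sqrt n$-asymptotic
normality under a finite variance, provided that the $\tau$th innovation
quantile $\xi^\circ(\tau)$ is not zero. This proviso fails in every model at
one level $\tau_0$, which we call singular. There they proved that the AR and
MA estimates are consistent, without a rate, and left open the problem of
testing $\xi^\circ(\tau)=0$. Zhu and Li (2022) met a related breakdown around
the median in quantile double autoregression and also left it open. For AR
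models, She, Dai and Ling (2025) gave an asymptotically normal estimator of
$\tau_0$, based on weighted linear quantile regressions in which no volatility
model is fitted. To our knowledge, no rate is known for the joint estimator at
or near $\tau_0$.

This paper determines these rates for ARMA-AGARCH models of all orders. A
finite variance turns out to be insufficient for the $\sqrt n$-rate. At
$\tau_0$, the true quantile function is reproduced in two ways: by a zero
innovation quantile, or by zero ARCH coefficients and a shifted intercept. If
the fourth moment is infinite, the estimator selects the second. It reports an
almost homoscedastic model and uses its small ARCH coefficients to overfit the
most volatile periods. This slows down the parameters that are identified. For
instance, in a symmetric AR(1)-GARCH(1,1) model with a moderate positive AR
coefficient and tail index between 2 and 4, median regression underestimates
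that coefficient with probability tending to one, by an amount of larger order
than $n^{-1/2}$.

No quadratic approximation of the objective function is available here. We
bound its predictable part from below on the whole parameter space, and its
martingale part from above at each scale of the ARCH coefficients. Their
balance gives a limit problem of the type studied by Kim and Pollard (1990).
The ARMA parameters are then recovered in a second step, as in the mixed-rates
asymptotics of Radchenko (2008).

The results differ from earlier work in three respects. First, in the theory
of weak identification and loss of identifiability, the identified part of the
model is estimated at the $\sqrt n$-rate and the likelihood ratio has a limit:
see Liu and Shao (2003), Andrews and Cheng (2012) and Rynkiewicz (2013), whose
neural network example assumes four moments. Both conclusions fail here.
Second, the divergent likelihood ratios of Hartigan (1985) and Fukumizu (2003)
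involve logarithmic rates and unbounded parameters, whereas ours grows
polynomially on a compact set. Finally, the slow rates of Hall and Yao (2003)
and Zhang and Ling (2015) come from scores of infinite variance and have
stable limits. Our loss is square integrable and the limit is a functional of
a Gaussian process.

Section~\ref{s2} presents the model and the rates. Section~\ref{s3} gives the
limit distribution. Section~\ref{s4} treats the weighted estimator and the
test. The proofs are in the Appendix.

\section{Quantile regression near the singular level}\label{s2}

\subsection{An example: AR(1)-ARCH(1) models}

We begin with a heuristic calculation. Let
$Y_t=\phi_0^\circ+\phi_1^\circ Y_{t-1}+\eps_t$, $\eps_t=h_tu_t$ and
$h_t^2=1+\gamma^\circ\eps_{t-1}^2$. With
\[
G(x)=\sqrt{1+x}-1,
\]
the fitted quantile is
$(\phi_0+\xi)+\phi_1Y_{t-1}+\xi G(\gamma X_t)$, where $X_t$ is the last
squared residual. At $\tau_0$, the last term is superfluous. Including it
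changes the total check loss by a random amount of order
$|\xi|\{nEG^2(\gamma X_t)\}^{1/2}$, at an expected cost of order
$n\xi^2E[G^2(\gamma X_t)/h_t]$. The factor $1/h_t$ appears because the
conditional density is low in volatile periods. If $E\eps_t^4=\infty$, the
ratio of the two expectations is unbounded as $\gamma\to0$. It then pays to
decrease $\gamma$ and increase $|\xi|$, until $|\xi|$ is of order one.
Equating gain and cost at that point gives the rate $v_n$ below.

\subsection{ARMA-AGARCH models}

Following Noh and Lee (2016), let
\begin{align*}
Y_t&=\phi_0^\circ+\sum_{j=1}^P\phi_j^\circ Y_{t-j}
 +\sum_{i=1}^Q\psi_i^\circ\eps_{t-i}+\eps_t,\qquad \eps_t=h_tu_t,\\
h_t^2&=1+\sum_{i=1}^q\{\gamma_{1i}^\circ(\eps_{t-i}^+)^2
 +\gamma_{2i}^\circ(\eps_{t-i}^-)^2\}+\sum_{j=1}^p\beta_j^\circ h_{t-j}^2,
\end{align*}
where $q\ge1$ and the $u_t$ are i.i.d.\ with distribution function $F$. Put
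$\xi^\circ(\tau)=F^{-1}(\tau)$ and $\tau_0=F(0)$, and let $\T\subset(0,1)$ be
a compact interval with $\tau_0$ in its interior. We write $\varphi$ for the
ARMA parameter, $\vartheta=(\gamma,\beta)$ for the AGARCH parameter,
$\theta=(\xi,\varphi,\vartheta)$, and
$\phi(z)=1-\sum_{j\ge1}\phi_jz^j$, $\psi(z)=1+\sum\psi_iz^i$,
$\gamma_l(z)=\sum\gamma_{li}z^i$, $\beta(z)=1-\sum\beta_jz^j$.
Let $\eps_t(\varphi)$ and $h_t(\varphi,\vartheta)$ be the stationary residuals
and scales obtained by running the two recursions on $\{Y_t\}$ with these
parameters. Put
\[
\mu_t(\varphi)=Y_t-\eps_t(\varphi),\qquad
Z_t=\partial\mu_t(\varphi^\circ)/\partial\varphi,\qquad
q_t(\theta)=\mu_t(\varphi)+\xi h_t(\varphi,\vartheta).
\]
The $\tau$th conditional quantile of $Y_t$ is $q_t(\theta^\circ(\tau))$, where
$\theta^\circ(\tau)=(\xi^\circ(\tau),\varphi^\circ,\vartheta^\circ)$.
We work with the stationary solution under the following assumptions.

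\begin{description}
\item[(A1)] $Eu_t=0$, and $F$ has a bounded, continuous, strictly positive
density $f$. All coordinates of $\vartheta^\circ$ are positive, and
$\gamma_1^\circ(1)E(u_t^+)^2+\gamma_2^\circ(1)E(u_t^-)^2+\sum\beta_j^\circ<1$.
\item[(A2)] $\phi^\circ(z)$ and $\psi^\circ(z)$ are coprime,
$(\phi_P^\circ,\psi_Q^\circ)\ne(0,0)$, and $\gamma_l^\circ(z)$ and
$\beta^\circ(z)$ are coprime for $l=1,2$.
\item[(A3)] $\Theta=[-\bar\xi,\bar\xi]\times\Phi\times\Gamma\times B$ is
compact and contains $\theta^\circ(\tau)$ for $\tau\in\T$. On $\Theta$,
$\phi(z)\psi(z)\neq0$ for $|z|\le1$, $\beta_j\ge0$ and $\sum\beta_j<1$. The
set $\Gamma$ is $[0,\bar\gamma]^{2q}$ or, for symmetric GARCH, its subset
$\{\gamma_{1i}=\gamma_{2i}\text{ for all }i\}$. The interior of $\Phi$
contains every vector obtained from $\varphi^\circ$ by subtracting
$\xi\psi^\circ(1)\beta(1)^{-1/2}$ from the intercept, for $|\xi|\le\bar\xi$
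and $\beta\in B$.
\item[(A4)] For some $\kappa>2$, $E|u_t|^\kappa<\infty$ and
$P(h_t>x)\asymp x^{-\kappa}$ for $x\ge1$.
\end{description}

Power tails as in (A4) are the usual situation for GARCH processes, even with
normal innovations: see Kesten (1973), Goldie (1991), Basrak, Davis and
Mikosch (2002) and Section~\ref{s3}. Under (A4), $E\eps_t^4<\infty$ exactly
when $\kappa>4$.

Let $\tilde q_t(\theta)$ be $q_t(\theta)$ computed from the initial values of
Noh and Lee (2016). We use only the fact, shown in the proof of their
Theorem~3, that $\sum_{t\ge1}\sup_\Theta|\tilde q_t-q_t|<\infty$ a.s. The
estimator $\hat\theta_n(\tau)$ is a global minimizer over $\Theta$ of
\[
L_n(\theta)=\sum_{t=1}^n\rho_\tau(Y_t-\tilde q_t(\theta)),
\qquad\rho_\tau(x)=x\{\tau-I(x<0)\}.
\]
The mean error of the fitted quantiles and the quasi-likelihood ratio for
$\xi^\circ(\tau)=0$ are
\[
\En(\tau)=\frac1n\sum_{t=1}^n
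|\tilde q_t(\hat\theta_n(\tau))-q_t(\theta^\circ(\tau))|,\qquad
LR_n(\tau)=\min_{\theta\in\Theta,\,\xi=0}L_n(\theta)-\min_{\theta\in\Theta}L_n(\theta).
\]

It is convenient to reparameterize. Put $a=\xi\beta(1)^{-1/2}$,
$v=\gamma_1(1)+\gamma_2(1)$ and $\pi=(\gamma/v,\beta)$, where the direction
$\gamma/v$ is arbitrary if $v=0$. Let $\zeta$ be $\varphi$ with its intercept
replaced by $\phi_0+a\psi(1)$, so that $\eps_t(\varphi)=\eps_t(\zeta)+a$. We
identify $\theta$ with $(\zeta,a,v,\pi)$. Then
\begin{gather}
q_t(\theta)=\mu_t(\zeta)+aG(vX_t),\label{repar}\\
X_t=X_t(\zeta,a,\pi)=\sum_{k\ge1}
\big[c_{1k}\{(\eps_{t-k}(\zeta)+a)^+\}^2+c_{2k}\{(\eps_{t-k}(\zeta)+a)^-\}^2\big].\nonumber
\end{gather}
Here the $c_{lk}=c_{lk}(\pi)\ge0$ are defined by
$\sum_kc_{lk}z^k=\beta(1)\gamma_l(z)/\{v\beta(z)\}$, and
$\sum_{l,k}c_{lk}=1$. We abbreviate $X_t(a,\pi)=X_t(\varphi^\circ,a,\pi)$.

By Lemma~1 of Noh and Lee (2016), if $q_t(\theta)=q_t(\theta^\circ(\tau))$
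a.s., then
\begin{equation}\label{ident}
\theta=\theta^\circ(\tau)\ \text{ when }\tau\ne\tau_0,\qquad
\zeta=\varphi^\circ\text{ and }av=0\ \text{ when }\tau=\tau_0.
\end{equation}
Thus $\zeta$, which contains the AR and MA coefficients, is identified at
$\tau_0$.

\subsection{Rates of convergence of quantile regression estimators}

Define
\[
V(v)=\begin{cases}v^{\kappa/2},&\kappa<4,\\ v^2\log(e+1/v),&\kappa=4,\\ v^2,&\kappa>4,\end{cases}
\qquad
K(v)=\begin{cases}v^{(\kappa+1)/2},&\kappa<3,\\ v^2\log(e+1/v),&\kappa=3,\\ v^2,&\kappa>3.\end{cases}
\]
Let $v_n$ be as in the following table, $r_n=K(v_n)^{1/2}$ and
$\ell_n=nr_n^2$. The last two rows give their orders. In all cases
$nV(v_n)\asymp\ell_n^2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
&2<\kappa<3&\kappa=3&3<\kappa<4&\kappa=4&\kappa>4\\\hline
v_n&n^{-2/(\kappa+2)}&n^{-2/5}(\log n)^{-4/5}&n^{-2/(8-\kappa)}&(\log n/n)^{1/2}&n^{-1/2}\\
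r_n&n^{-(\kappa+1)/(2\kappa+4)}&n^{-2/5}(\log n)^{-3/10}&v_n&v_n&v_n\\
\ell_n&n^{1/(\kappa+2)}&n^{1/5}(\log n)^{-3/5}&n^{(4-\kappa)/(8-\kappa)}&\log n&1
\end{array}
\]
We write $W_n\asymp_pb_n$ if $W_n/b_n$ and its reciprocal are both $O_p(1)$.
A rate is called uniform if it holds along every nonrandom sequence
$\tau_n\in\T$.

\begin{theorem}\label{t1}
Suppose that (A1)--(A4) hold.
\begin{itemize}
\item[(i)] For every sequence $\tau_n\in\T$, $\En(\tau_n)$ and the errors of
the estimated AR and MA coefficients are $O_p(r_n)$.
\item[(ii)] If $\kappa\le4$ and $0<r_n'=o(r_n)$, there are $\tau_n\to\tau_0$
with $\En(\tau_n)/r_n'\topr\infty$.
\end{itemize}
In particular, the fitted quantiles are uniformly $\sqrt n$-consistent if and
only if $E\eps_t^4<\infty$.
\end{theorem}

The next theorem locates the estimator. It applies in a window around
$\tau_0$ that is wider than the $n^{-1/2}$-window usual in weak
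identification.

\begin{theorem}\label{t2}
Suppose that (A1)--(A4) hold with $\kappa\le4$, and that
$\xi^\circ(\tau_n)=o(r_n)$. Then, at the levels $\tau_n$,
\[
\hat\gamma_n\topr0,\qquad|\hat a_n|\hat v_n\asymp_pv_n,\qquad LR_n\asymp_p\ell_n.
\]
If $\kappa<4$, then moreover $\hat v_n\asymp_pv_n$ and $|\hat\xi_n|\asymp_p1$.
\end{theorem}

For $\kappa<4$, the estimate of $\xi^\circ(\tau_0)=0$ thus stays away from
zero, while the estimates of the positive ARCH coefficients tend to zero. To
describe the effect on $\hat\zeta_n$, we add an integrability condition.
\begin{description}
\item[(A5)] $E[\,|Z_t|\sup_{a,\pi}X_t(a,\pi)/h_t]<\infty$.
\end{description}
Put $J=E[Z_tZ_t^T/h_t]$ and $b(a,\pi)=J^{-1}E[Z_tX_t(a,\pi)/h_t]$.

\begin{remark}\label{r1}
(A5) is automatic if $\kappa>3$. It holds if $p=0$, since then
$X_t(a,\pi)\le Ch_t^2$. It also holds if all zeros of $\phi^\circ(z)$ and
$\psi^\circ(z)$ exceed $(\beta_1^\circ)^{-1/2}$ in modulus, that is, if the
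mean is less persistent than the volatility. Indeed,
$|\eps_{t-k}|\le C(\beta_1^\circ)^{-k/2}h_t$, so that $|Z_t|\le Ch_t$ in this
case.
\end{remark}

\begin{theorem}\label{t3}
Suppose that (A1)--(A5) hold with $\kappa<4$. Then, at $\tau=\tau_0$,
\[
\hat\zeta_n-\varphi^\circ=-\tfrac12\hat a_n\hat v_n\,b(\hat a_n,\hat\pi_n)+o_p(v_n).
\]
Consequently, $|\hat\zeta_n-\varphi^\circ|\asymp_pv_n$ and
$\En(\tau_0)\asymp_pv_n$. The last relation also holds for $\kappa=4$.
\end{theorem}

The rate at $\tau_0$ is not monotone in the tail index. Its exponent
$2/(5-|\kappa-3|)$ is smallest at $\kappa=3$ and tends to $1/2$ at both ends
of $(2,4)$. The loss is not confined to the intercept, even in the most
classical case.

\begin{corollary}\label{c1}
Consider median regression in the symmetric AR(1)-GARCH(1,1) model with
symmetric $u_t$ and $0<\phi_1^\circ<(\beta_1^\circ)^{1/2}$. If (A1)--(A4) hold
with $\kappa<4$, then $P(\hat\phi_{1n}<\phi_1^\circ)\to1$ and
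$\phi_1^\circ-\hat\phi_{1n}\asymp_pv_n$. Hence any interval around
$\hat\phi_{1n}$ of length $O_p(n^{-1/2})$ has coverage tending to zero.
\end{corollary}

\section{Limit distribution in ARMA-AGARCH(1,1) models}\label{s3}

Let $p=q=1$ and
$A(u)=\beta_1^\circ+\gamma_{11}^\circ(u^+)^2+\gamma_{21}^\circ(u^-)^2$, so that
$h_{t+1}^2=1+A(u_t)h_t^2$. We replace (A4) by a primitive condition.
\begin{description}
\item[(A4$'$)] $EA(u_t)^{\kappa/2}=1$ and $E|u_t|^\kappa\log^+|u_t|<\infty$
for some $\kappa\in(2,3)\cup(3,4)$.
\end{description}
By Theorem~4.1 of Goldie (1991), $P(h_t>x)\sim c_0x^{-\kappa}$ for some
$c_0>0$, so (A4) holds.

The limit depends on the history of a period of very high volatility; compare
the tail process of Basrak and Segers (2009). Give $y_0>0$ the measure
$c_0\kappa y^{-\kappa-1}\md y$ and, independently, let $u_1^*,u_2^*,\ldots$ be
i.i.d.\ with density $A^{\kappa/2}f$. Put $y_k=y_{k-1}A(u_k^*)^{-1/2}$ and
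$x_k=y_ku_k^*$, and let $\nu$ be the resulting measure for $x=(x_k)_{k\ge1}$.
Since $E\log A(u_1^*)>0$, we have $y_k\to0$, and hence
\begin{equation}\label{y0}
y_0^2=y_0^2(x)=\sum_{k\ge1}(\beta_1^\circ)^{k-1}
\{\gamma_{11}^\circ(x_k^+)^2+\gamma_{21}^\circ(x_k^-)^2\}.
\end{equation}
For $\lambda=(a,z,\pi)$, with $z\ge0$ and $(a,\pi)$ ranging as in $\Theta$,
define
\begin{gather*}
g_\lambda(x)=aG\Big(z\sum_{k\ge1}\{c_{1k}(x_k^+)^2+c_{2k}(x_k^-)^2\}\Big),\\
\mathbb U(\lambda)=\begin{cases}
\frac12f(0)\int g_\lambda^2\,y_0^{-1}\md\nu,&\kappa<3,\\[2pt]
\frac18f(0)a^2z^2E[\{X_t(a,\pi)-b(a,\pi)^TZ_t\}^2/h_t],&\kappa>3.
\end{cases}
\end{gather*}
The value $+\infty$ is allowed, and $\mathbb U=0$ if $az=0$. Let $\mathbb W$
be the centered Gaussian process on $L^2(\nu)$ whose covariance is the inner
product, with $\mathbb W(g_\lambda)$ taken continuous in $\lambda$, and put
\[
\mathbb S(\lambda)=\mathbb U(\lambda)-\{\tau_0(1-\tau_0)\}^{1/2}\,\mathbb W(g_\lambda).
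\]

\begin{theorem}\label{t4}
Suppose that $p=q=1$, that (A1)--(A3) and (A4$'$) hold, and that
$\xi^\circ(\tau_n)=o(r_n)$. Almost surely, $\mathbb S$ has a unique minimizer
$\lambda^*=(a^*,z^*,\pi^*)$, and $a^*z^*\ne0$. At the levels $\tau_n$,
\[
(\hat a_n,\ \hat v_n/v_n,\ \hat\pi_n,\ LR_n/\ell_n)\Rightarrow
(a^*,\ z^*,\ \pi^*,\ -\mathbb S(\lambda^*)).
\]
If also $\tau_n=\tau_0$ and (A5) holds, then
$v_n^{-1}(\hat\zeta_n-\varphi^\circ)\Rightarrow-\frac12a^*z^*b(a^*,\pi^*)$.
\end{theorem}

\begin{remark}
The limit of $LR_n/\ell_n$ is the same throughout the window. The natural test
of $\xi^\circ(\tau)=0$ therefore cannot detect alternatives of size $o(r_n)$,
although these can exceed $n^{-1/2}$ by a power of $n$. The range $2<\kappa<4$
includes the heavy-tailed simulation design of Noh and Lee (2016), where
$EA(u_t)<1$ and the innovations are skewed $t_4$.
\end{remark}

\section{Weighted quantile regression}\label{s4}

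The self-weighting idea of Ling (2005) removes these effects. Multiply the
$t$th term of $L_n$ by
\[
\tilde w_t=\Big(1+\sum_{k=1}^{t-1}k^{-3}|Y_{t-k}|\Big)^{-1}.
\]
Let $\En^w$ be the mean error of the resulting estimator, defined as before
without weights, and let $LR_n^w$ be the resulting quasi-likelihood ratio.

\begin{theorem}\label{t5}
Suppose that (A1)--(A4) hold.
\begin{itemize}
\item[(i)] For every sequence $\tau_n\in\T$, $\En^w(\tau_n)$ and the errors of
the estimated AR and MA coefficients are $O_p(n^{-1/2})$.
\item[(ii)] Let $k_n\to\infty$. Then $P(LR_n^w(\tau_0)>k_n)\to0$, while
$P(LR_n^w(\tau_n)>k_n)\to1$ whenever $n\xi^\circ(\tau_n)^2/k_n\to\infty$.
\end{itemize}
\end{theorem}

A single specification can thus be used at all levels, with no knowledge of
$\tau_0$ or $\kappa$ and no pretest. The test in (ii) has size tending to zero
rather than a prescribed size.

\begin{remark}\label{r3}
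Theorems~\ref{t1}--\ref{t4} concern the global minimizer over a compact set
that allows $\gamma=0$. If a bound $\gamma_1^\circ(1)+\gamma_2^\circ(1)\ge\eta>0$
is known and $v\ge\eta$ is imposed, the unweighted estimator is also uniformly
$\sqrt n$-consistent: see (\ref{peel2}). Such a bound depends on the unit in
which $Y_t$ is measured.
\end{remark}

\appendix
\section{Appendix: proofs of Theorems \ref{t1}--\ref{t5}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $\tau=\tau_n\in\T$ and $\xi^\circ=\xi^\circ(\tau)$. Sums over $t$
run from $1$ to $n$. The positive constants $c,C$ do not depend on $n$, $\tau$
or $\theta$. We put $s_n=v_n^{-1/2}$ and $\chi_t=\tau-I(u_t<\xi^\circ)$, and
write $v^\circ,\pi^\circ$ for the true $v,\pi$. In the unweighted case
$w_t=1$. In the weighted case, $w_t$ is $\tilde w_t$ with the sum extended to
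all $k\ge1$.

\paragraph{Decomposition of the objective function.}
Let $D_t=D_t(\theta)=q_t(\theta)-q_t(\theta^\circ(\tau))$. Then
\begin{align}
D_t&=\{\mu_t(\zeta)-\mu_t(\varphi^\circ)-\xi^\circ h_t\}+aG(vX_t)\label{D2}\\
&=\mu_t(\varphi)-\mu_t(\varphi^\circ)+(\xi-\xi^\circ)h_t(\varphi,\vartheta)
+\xi^\circ\{h_t(\varphi,\vartheta)-h_t\}.\label{D1}
\end{align}
Integrating the derivative of $\rho_\tau$ gives
\[
S_n(\theta):=\sum_tw_t\{\rho_\tau(Y_t-q_t(\theta))-\rho_\tau(Y_t-q_t(\theta^\circ(\tau)))\}
=N_n(\theta)+U_n(\theta),
\]
where $N_n=\sum_tw_tm_t(D_t)$, $U_n=\sum_tw_th_tH(D_t/h_t)$, and
\begin{align*}
m_t(y)&=\int_0^y\{I(u_t<\xi^\circ+x/h_t)-F(\xi^\circ+x/h_t)\}\md x,\\
H(y)&=\int_0^y\{F(\xi^\circ+x)-\tau\}\md x.
\end{align*}
The function $m_t$ is 1-Lipschitz and conditionally centered. The conditional
variance of $m_t(y)+y\chi_t$ is at most $Cy^2\min(1,|y|/h_t)$. With
$\Lambda(y)=\min(y^2,|y|)$, (A1) gives $c\Lambda(y)\le H(y)\le Cy^2$.

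\paragraph{Basic bounds.}
Fix $\varrho<1$ so close to 1 that the $k$th coefficients of all the rational
filters involved, and their first two derivatives in the parameters, are
uniformly $O(\varrho^{3k})$. Let $\mathbb X$ be the separable Banach space of
sequences with norm $\|x\|=\sum_{k\ge1}\varrho^k|x_k|$, and put
\[
\e_t=(\eps_{t-1},\eps_{t-2},\ldots),\qquad M_t=1+\|\e_t\|.
\]
Then $\mu_t$ and $Z_t$ are continuous affine functions of $\e_t$, while $h_t$
and $X_t^{1/2}$ are Lipschitz functions of it. We drop the index $t$ when
viewing them as functions on $\mathbb X$.

The first two derivatives of $\mu_t$ are bounded by $CM_t$, and
$|\eps_{t-k}|+M_{t-k}\le2\varrho^{-k}M_t$. With primes denoting a second
parameter value and $\Delta=|(\zeta,a,\pi)-(\zeta',a',\pi')|$, it follows that
\begin{equation}\label{lip}
|\mu_t(\zeta)-\mu_t(\zeta')|\le CM_t|\zeta-\zeta'|,\quad
h_t^2+X_t\le CM_t^2,\quad |X_t-X_t'|\le CM_t^2\Delta .
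\end{equation}
Since $G$ is concave and increasing with $G(0)=0$, we have
$|G(x)-G(y)|\le G(|x-y|)$. Also $G(x)\asymp\min(x,\sqrt x)$. Hence, whenever
$v,v'\le\bar v$,
\begin{equation}\label{hold}
|G(vX_t)-G(v'X_t')|\le CG(\bar vM_t^2)\,(|v-v'|/\bar v+\Delta)^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality, $|\partial_\zeta X_t|\le CM_tX_t^{1/2}$ and
$|\partial_aX_t|\le2X_t^{1/2}$. Therefore
\begin{equation}\label{der}
|\partial_\zeta G(vX_t)|\le CG(vM_t^2),\qquad|\partial_aG(vX_t)|\le CvM_t.
\end{equation}
By (A4), $P(\pm\eps_t>x)\asymp x^{-\kappa}$ for $x\ge1$. A union bound over
the events $|\eps_{t-k}|>cx\varrho^{-k/2}$ gives $P(M_t>x)\le Cx^{-\kappa}$.
Further, $X_t(0,\pi^\circ)=\{\beta^\circ(1)h_t^2-1\}/v^\circ$. Integrating the
tails, we get, for bounded $v$,
\begin{equation}\label{mom}
EG^2(vM_t^2)\asymp EG^2(vX_t(0,\pi^\circ))\asymp V(v),\qquad
E[G^2(vh_t^2)/h_t]\le CK(v).
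\end{equation}

In the weighted case, $w_tM_t\le C$ by the AR($\infty$) representation of
$\eps_t$, and $E|\tilde w_t-w_t|M_t\le Ct^{-2}$. Since $|D_t|\le CM_t$, in both
cases the objective function equals $S_n$ plus a term free of $\theta$ plus a
term that is $O_p(1)$ uniformly in $\theta$. Thus
\begin{equation}\label{approx}
S_n(\hat\theta_n)\le\min_\Theta S_n+O_p(1)\le O_p(1).
\end{equation}

We shall use the following form of Fatou's lemma. If $P_n\to P$ weakly,
$\Psi_n\ge0$, and $\Psi_n(x_n)\to\Psi(x)$ whenever $x_n\to x$, then
$\liminf\int\Psi_n\md P_n\ge\int\Psi\md P$.

\begin{lemma}\label{l1}
(i) If $\Psi:\mathbb X\to[-1,1]$ is $L$-Lipschitz, then
\[
\mathrm{Var}\sum_t\Psi(\e_t)\le Cn\log n\,E\Psi^2(\e_1)+CL.
\]
(ii) Let $\kappa\le4$ and $\tau_n\to\tau_0$. Let $g_t$ be a fixed finite
linear combination of variables $G(zv_nX_t(0,\pi))$. Along any subsequence on
which $nEg_t^2/\ell_n^2\to\omega$,
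\[
\ell_n^{-1}\sum_tg_t\chi_t\Rightarrow N(0,\tau_0(1-\tau_0)\omega).
\]
\end{lemma}

\begin{proof}
(i) We use coupling, as in Wu (2005). Restart the AGARCH recursion from zero
at time $0$, and let $\e_k'$ be the resulting version of $\e_k$. It is
independent of $\e_0$. The expected differences of the squared scales satisfy
a linear recursion whose nonnegative coefficients sum to less than one, by
(A1). Hence $E\|\e_k-\e_k'\|\le Ce^{-ck}$. The covariance of $\Psi(\e_0)$ and
$\Psi(\e_k)$ is therefore at most $\min\{E\Psi^2,CLe^{-ck}\}$ in modulus. Use
the first bound for $k\le C\log n$ and the second for larger $k$.

(ii) Since $|g_t|\le Cv_n^{1/2}M_t$, we have
$nE[g_t^2;g_t^2>L]\le CL^{1-\kappa/2}\ell_n^2$. This gives Lindeberg's
condition. By (i), the variance of $\sum_t\min(g_t^2,L)$ is
$O(\ell_n^2\log n)=o(\ell_n^4)$ for fixed $L$. The two bounds show that
$\ell_n^{-2}\sum_tg_t^2\topr\omega$. The martingale central limit theorem
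(Hall and Heyde, 1980, Corollary~3.1) completes the proof.
\end{proof}

The next lemma extends the identification arguments of Noh and Lee (2016) to
the limiting directions that occur at $\tau_0$.

\begin{lemma}\label{l2}
In each of the following lists, the coordinates are linearly independent
random variables:
\begin{itemize}
\item[(i)] $Z_t$, $h_t$, $h_t(\varphi^\circ,\vartheta)$, where
$\vartheta\ne\vartheta^\circ$ and $v>0$;
\item[(ii)] $Z_t$, $h_t$, $X_t(a,\pi)$;
\item[(iii)] $Z_t+\xi\partial_\varphi h_t$, $h_t$, $\partial_\vartheta h_t$,
where $\xi\in\mathbb R$ and the derivatives are taken at
$(\varphi^\circ,\vartheta^\circ)$.
\end{itemize}
\end{lemma}

\begin{proof}
The coordinates of $Z_t$ are linearly independent by (A2): see Francq and
Zako\"{\i}an (2004, p.~631). Given $\e_{t-m}$, the first $m$ coordinates of
$\e_t$ have a positive density, and the rest has norm
$\varrho^m\|\e_{t-m}\|$. So $\e_t$ has support $\mathbb X$, and an a.s.\
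linear relation holds at every point of $\mathbb X$. Denote its coefficients,
in the order listed, by $\lambda_0,\lambda_1,\lambda_2$. A ray is a half-axis
of $\mathbb X$, indexed by a lag $k$ and a sign $l$.

(i) On a ray, the two scales are fixed positive multiples of
$(1+\alpha^\circ x^2)^{1/2}$ and $(1+\alpha x^2)^{1/2}$, where
$\alpha=vc_{lk}(\pi)$ and $\alpha^\circ=v^\circ c_{lk}(\pi^\circ)$. Absorb the
multiples into $\lambda_1,\lambda_2$. The coefficients of $x^2$ and $x^4$ give
$\lambda_1\alpha^\circ+\lambda_2\alpha=0$ and
$\lambda_1(\alpha^\circ)^2+\lambda_2\alpha^2=0$ on every ray. Neither $\alpha$
nor $\alpha^\circ$ vanishes on all rays. Hence either
$\lambda_1=\lambda_2=0$, and we are done, or $\alpha=\alpha^\circ$ on all
rays. In the latter case
$\beta(1)\gamma_l(z)/\beta(z)=\beta^\circ(1)\gamma_l^\circ(z)/\beta^\circ(z)$.
By (A2), $\beta^\circ(z)$ divides $\beta(z)$. As it has degree $p$, this gives
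$\vartheta=\vartheta^\circ$, a contradiction.

(ii) For large $x$ on a ray with $k=1$, $Z$ and $X$ are polynomials and $h$ is
not, so $\lambda_1=0$. On some ray $X$ grows quadratically, so $\lambda_2=0$.

(iii) Multiply the relation by $h$, and vary $x_1>0$ with the other
coordinates fixed. All terms except $h\lambda_0^TZ$ are polynomials, and $h$
is not rational. Thus $\lambda_0^TZ=0$, and $\lambda_0=0$. Let a dot denote
differentiation in $\vartheta$ along $\lambda_2$. Comparing coefficients in
$2\lambda_1h^2+\lambda_2^T\partial_\vartheta h^2=0$ gives
\[
2\lambda_1\beta^\circ(1)=\dot\beta(1),\qquad
\{2\lambda_1\gamma_l^\circ(z)+\dot\gamma_l(z)\}\beta^\circ(z)=\gamma_l^\circ(z)\dot\beta(z).
\]
So $\beta^\circ(z)$ divides $\dot\beta(z)$, which has degree at most $p$ and
vanishes at $0$. Hence $\dot\beta=0$, and then $\lambda_1=0$ and
$\dot\gamma=0$.
\end{proof}

Fix a closed ball around $\vartheta^\circ$ on which all coordinates are
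positive. Let $\Theta_1$ be the part of $\Theta$ where $\vartheta$ lies in this
ball, and let $\Theta_2=\Theta\setminus\Theta_1$. The $k$th coefficient
$\alpha_k$ of $\gamma_l(z)/\beta(z)$ is a polynomial in $\vartheta$ of degree
at most $k$ with nonnegative coefficients, so
$|\partial_\vartheta\alpha_k|\le Ck\alpha_k$ on the ball. Its term in
$\partial_\vartheta h_t$ is thus at most
$Ck\alpha_k^{1/2}|\eps_{t-k}(\varphi)|$. Together with Minkowski's inequality
for the dependence on $\varphi$, this shows that $h_t(\varphi,\vartheta)$ is
$CM_t$-Lipschitz on $\Theta_1$. Define
\[
d=d(\theta)=\begin{cases}
|\varphi-\varphi^\circ|+|\xi-\xi^\circ|+|\xi^\circ|\,|\vartheta-\vartheta^\circ|&\text{on }\Theta_1,\\
|\zeta-\varphi^\circ|+|\xi^\circ|+|a|v&\text{on }\Theta_2.
\end{cases}
\]

\begin{lemma}\label{l3}
With probability tending to one, the following hold for all $\theta\in\Theta$.
\begin{itemize}
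\item[(i)] $U_n\ge cnd^2$ and $cd\le n^{-1}\sum_t|D_t|\le Cd$.
\item[(ii)] In the unweighted case, $U_n\ge cna^2K(v)$ if $\theta\in\Theta_2$
and $v\ge v_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The upper bound follows from $|D_t|\le CdM_t^2$. Since $d$ is bounded and
$w_t\le1\le h_t$, both lower bounds follow from
\begin{equation}\label{bulk}
\liminf_{n\to\infty}\ \inf_{\tau\in\T,\ d(\theta)>0}\ \frac1n\sum_t
w_t\min\{1,D_t^2/(dh_t)^2\}>0\quad\text{a.s.}
\end{equation}
The lower limit is shift invariant, hence nonrandom. By the ergodic theorem,
the empirical law of $(w_t,\e_t)$ converges weakly a.s. Fix such a sample path
and suppose that (\ref{bulk}) fails. Then the averages tend to zero along a
convergent sequence of pairs $(\tau,\theta)$, which we may take with all
$\theta$ in the same $\Theta_i$. We show that, along a subsequence, $D/d$
converges uniformly on bounded subsets of $\mathbb X$ to a continuous function
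that is not a.s.\ zero. This contradicts Fatou's lemma.

If $d$ has a positive limit, the claim follows from (\ref{ident}), since each
of the cases listed there forces $d\to0$. Now let $d\to0$, and pass to a
subsequence on which the components of $d$, divided by $d$, converge.

On $\Theta_1$, use (\ref{D1}). If $\vartheta\to\vartheta^\circ$, the limit of
$D/d$ is a nontrivial combination of list (iii) of Lemma~\ref{l2}. Otherwise
$\xi^\circ\to0$, and it is a nontrivial combination of list (i).

On $\Theta_2$, use (\ref{D2}). If $v\to0$, then $G(vX)/v\to X/2$, and we get a
nontrivial combination of list (ii). Otherwise $a\to0$, and
$G(vX)\to\beta(1)^{1/2}h(\varphi^\circ,\vartheta)-1$ with
$\vartheta\ne\vartheta^\circ$. Since the first coordinate of $Z$ is a nonzero
constant, we get a nontrivial combination of list (i). This proves
(\ref{bulk}).

(ii) In view of (i), we may assume that $\kappa\le3$ and that $d$ and $v$ are
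below a small constant. By (\ref{D2}), (i) and
$\Lambda(x+y)\le4\Lambda(x)+4\Lambda(y)$,
\begin{equation}\label{tailsum}
\sum_th_t\Lambda(aG(vX_t)/h_t)\le CU_n+Cd^2\sum_tM_t^2\le CU_n .
\end{equation}
Some $\gamma_{li}$ is at least $v/(2q)$, so that $c_{li}\ge c$. With the
corresponding sign, let
\[
I_s=\{t\le n:\ \pm\eps_{t-i}\ge s,\ M_t\le Ls\}.
\]
For a large fixed $L$, we have
$P(\pm\eps_{t-i}\ge2s,\ M_t\le Ls/2)\ge cs^{-\kappa}$ for $s\ge1$. Let $s$ run
through the powers of $2L\varrho^{-q}$ in $[1,s_n]$, so that the $I_s$ are
disjoint. Apply Lemma~\ref{l1}(i) to a Lipschitz function lying between the
indicators of the two events. By Chebyshev's inequality,
$|I_s|\ge cns^{-\kappa}$ for all these $s$ and all $(l,i)$, except with
probability $O(\log n/(ns_n^{-\kappa}))=o(1)$.

Let $s_0$ be a large constant, $s_0\le s\le v^{-1/2}$ and $t\in I_s$. Since
$|\eps_{t-i}(\zeta)+a-\eps_{t-i}|\le C+CdLs\le s/2$, we have $X_t\asymp s^2$.
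So $G(vX_t)\asymp vs^2\le1$, while $h_t\le Cs$. The $t$th term in
(\ref{tailsum}) is therefore at least $ca^2v^2s^3$. Summing gives
\[
U_n\ge cna^2v^2\sum_{s_0\le s\le v^{-1/2}}s^{3-\kappa}\ge cna^2K(v).\qedhere
\]
\end{proof}

We turn to $N_n$. Call $\Theta'\subset\Theta$ a \emph{block of size $L$} on an
event $\Omega'$ if there are bounded coordinates
$\iota:\Theta'\to\mathbb R^m$ and an $\alpha>0$ such that, on $\Omega'$ and for
all $\theta,\theta'\in\Theta'$,
\[
\sum_tw_t^2D_t^2(\theta)\le L^2,\qquad
\sum_tw_t^2\{D_t(\theta)-D_t(\theta')\}^2\le L^2|\iota(\theta)-\iota(\theta')|^{2\alpha}.
\]
Since $m_t$ is 1-Lipschitz and $D_t$ is predictable, Hoeffding's exponential
supermartingale gives
\begin{equation}\label{azuma}
P(|N_n(\theta)-N_n(\theta')|>y,\ \Omega')\le
2\exp\{-y^2/(2L^2|\iota(\theta)-\iota(\theta')|^{2\alpha})\},
\end{equation}
and likewise for $N_n(\theta)$ itself. Dudley's entropy bound for sub-Gaussian
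processes (van der Vaart and Wellner, 1996, Corollary~2.2.8) then yields
\begin{equation}\label{dudley}
E\Big[I_{\Omega'}\sup_{\Theta'}|N_n|\Big]\le CL,\qquad
E\Big[I_{\Omega'}\sup_{|\iota(\theta)-\iota(\theta')|\le\eta}
|N_n(\theta)-N_n(\theta')|\Big]\le CL\eta^{\alpha/2}.
\end{equation}
Here $C$ depends only on $m$, $\alpha$ and the bound on $\iota$.

Put $\sigma=0$ on $\Theta_1$. On $\Theta_2$, put $\sigma=|a|v/v_n$ if
$v\le v_n$, and $\sigma=|a|K(v)^{1/2}/r_n$ if $v\ge v_n$. Since $K(v)/v^2$ is
nonincreasing, $\sigma\le|a|v/v_n$ always.

\begin{lemma}\label{l4}
There are events $\Omega_n$, with $\inf_nP(\Omega_n)$ as close to one as we
wish, such that $\mathcal N\{\cdot\}=E[I_{\Omega_n}\sup_{\{\cdot\}}|N_n|]$
satisfies the following for all $x,y,\eta>0$ and $j_0\ge0$.
\begin{itemize}
\item[(i)] $\mathcal N\{d\le x,\ v\ge\eta\}\le C_\eta\sqrt n\,x$.
\item[(ii)] In the weighted case, or if $\kappa>4$,
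$\mathcal N\{d\le x\}\le C\sqrt n\,x$.
\item[(iii)] If $\kappa\le4$,
$\mathcal N\{d\le xr_n,\ \sigma\le y\}\le\ell_n\{o(1)x+C(y+y^{1/4})\}$.
\item[(iv)] If $\kappa<4$,
$\mathcal N\{d\le xr_n,\ \sigma\le y,\ v\ge2^{j_0}v_n\}\le\ell_n\{o(1)x+C2^{-cj_0}y\}$.
\end{itemize}
The $o(1)$ terms do not depend on $x$, $y$ or $j_0$.
\end{lemma}

\begin{proof}
We cover each set by blocks and apply (\ref{dudley}). By Markov's inequality
and (\ref{mom}), we may require that on $\Omega_n$
\begin{equation}\label{good}
\sum_tM_t^2\le Cn,\qquad\sum_tG^2(2^jv_nM_t^2)\le C(j+1)^2nV(2^jv_n)
\end{equation}
for all $j\ge0$ with $2^jv_n\le C$. Further requirements are added below.

By (\ref{D1}), $\Theta_1\cap\{d\le x\}$ is a block of size $C\sqrt n\,x$, with
coordinates
$x^{-1}(\varphi-\varphi^\circ,\ \xi-\xi^\circ,\ (|\xi^\circ|+x)(\vartheta-\vartheta^\circ))$.
On $\Theta_2\cap\{d\le x\}$, we always include $(\zeta-\varphi^\circ)/x$ and
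$(\zeta,a,\pi)$ among the coordinates. The braces in (\ref{D2}) then add
$C\sqrt n\,x$ to the size of each block. In (iii) and (iv), where $x$ is
replaced by $xr_n$, this is $Cx\ell_n^{1/2}$ per block. We shall use
$O(\log n)$ blocks if $\kappa<4$ and $O(1)$ blocks if $\kappa=4$, so the total
is $o(1)x\ell_n$.

It remains to treat the term $aG(vX_t)$. By (\ref{hold}), on a set where
$|a|\le a_1$ and $v\le\bar v$, with the additional coordinates $a/a_1$ and
$v/\bar v$, it adds to the size at most
\begin{equation}\label{size}
Ca_1\Big\{\sum_tG^2(\bar vM_t^2)\Big\}^{1/2}.
\end{equation}
Taking $a_1=x/\eta$ and $\bar v=\max_\Theta v$ proves (i).

For (ii), write $aG(vX)=av\,\bar G(v,X)$, where
$\bar G(v,X)=X/(1+\sqrt{1+vX})$. This function is Lipschitz in $X$, and for
$0<\alpha\le1$,
\[
|\bar G(v,X)-\bar G(v',X)|\le X\min(1,|v-v'|X)\le X^{1+\alpha}|v-v'|^\alpha.
\]
In both cases of (ii), $Ew_t^2M_t^{4+4\alpha}<\infty$ for small $\alpha$.
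Require $\sum_tw_t^2M_t^{4+4\alpha}\le Cn$ on $\Omega_n$, and use the
coordinates $av/x$ and $v$.

For (iii), consider first $v\le v_n$. If $y\ge1$, (\ref{size}) with
$\bar v=v_n$ is at most $C\ell_n$. If $y<1$, then $|a|\le\sqrt y$ or
$v\le\sqrt y\,v_n$, and (\ref{size}) is at most $Cy^{1/4}\ell_n$ on each of
these two sets.

Next let $\kappa<4$ and $2^jv_n\le v\le2^{j+1}v_n$. Here
$|a|\le yr_nK(2^jv_n)^{-1/2}$. Since $V/K$ is a negative power of $v$, up to a
logarithm at $\kappa=3$, (\ref{size}) is at most
\[
Cy\,r_n(j+1)\{nV(2^jv_n)/K(2^jv_n)\}^{1/2}\le Cy\,\ell_n2^{-cj}.
\]
Summing over $j$ proves (iv), and (iii) for $\kappa<4$.

Finally let $\kappa=4$ and $v\ge v_n$, so that $|a|v\le yv_n$. We use a single
block, with coordinates $av/(yv_n)$ and $\log v/\log n$. Since $\bar G$
decreases in $v$, both $\bar G(v,X_t)$ and
$\Delta^{-1/2}|\bar G(v,X_t)-\bar G(v,X_t')|$ are at most
$C\bar G(v_n,M_t^2)$. By (\ref{good}), the squares of these bounds sum to at
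most $Cn\log n$. For increments in $v$, note that
\[
|v\,\partial_v\bar G(v,X_t)|\le CR_t(v),\qquad R_t(v)=\min(vM_t^4,\ v^{-1/2}M_t).
\]
As a function of $\log v$, $R_t$ is a two-sided exponential. On any interval,
the square of its integral is thus at most $C$ times the integral of its
square. Hence, for $v'<v$,
\begin{equation}\label{logv}
\sum_t\{\bar G(v,X_t)-\bar G(v',X_t)\}^2\le C\int_{v'}^v\sum_tR_t^2(u)\,\frac{\md u}u.
\end{equation}
Now $ns_n^{-4}=\log n$. By Lemma~\ref{l1}(i) and Chebyshev's inequality,
$\#\{t:M_t>s\}\le Lns^{-4}$ for all dyadic $s\in[1,s_n]$, except with
probability $O(L^{-2})$. By Markov's inequality,
$\sum_tM_t^2I(M_t>s_n)\le Lnv_n$, except with probability $O(L^{-1})$. Require
both on $\Omega_n$. Summing over dyadic ranges of $M_t$ then gives
$\sum_tR_t^2(u)\le Cn$ for all $u\ge v_n$, so that (\ref{logv}) is at most
$Cn\log(v/v')$. The contribution to the size is therefore
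$Cyv_n(n\log n)^{1/2}=Cy\ell_n$.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{t1}(i) and \ref{t5}.}
Consider the unweighted case with $\kappa\le4$, and put
$\mathcal R=d/r_n+\sigma$. Since $\sigma$ is bounded for $v\le v_n$,
Lemma~\ref{l3} gives $U_n\ge\ell_n(c\mathcal R^2-C)$. By Lemma~\ref{l4}(iii),
$\mathcal N\{\mathcal R\le2^j\}\le C2^j\ell_n$ for $j\ge0$. Summing over $j$
shows that $\sup_\Theta|N_n|/(1+\mathcal R)^{3/2}=O_p(\ell_n)$. Hence,
uniformly in $\theta$,
\begin{equation}\label{peel}
S_n\ge\ell_n\{c\mathcal R^2-O_p(1)\}.
\end{equation}
The same argument with $\mathcal R=\sqrt n\,d$ and Lemma~\ref{l4}(i), (ii)
gives
\begin{equation}\label{peel2}
S_n\ge cnd^2-O_p(1).
\end{equation}
This holds uniformly on $\{v\ge\eta\}$ in all cases, and uniformly on $\Theta$
in the weighted case or if $\kappa>4$. By (\ref{approx}), $d(\hat\theta_n)$ is
$O_p(r_n)$ in the unweighted case and $O_p(n^{-1/2})$ in the weighted case.
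Lemma~\ref{l3}(i) now proves Theorems~\ref{t1}(i) and \ref{t5}(i).

On $\{\xi=0\}$, $S_n$ does not depend on $\vartheta$, so we may set
$\vartheta=\vartheta^\circ$. There $d\ge|\xi^\circ|$, and (\ref{peel2}) gives
\begin{equation}\label{restr}
cn(\xi^\circ)^2-O_p(1)\le\min_{\xi=0}S_n\le O_p(1+n(\xi^\circ)^2).
\end{equation}
The upper bound is the value at $\varphi=\varphi^\circ$. In the weighted case
$\min_\Theta S_n=O_p(1)$, and Theorem~\ref{t5}(ii) follows. \hfill$\Box$

\medskip
In the remaining proofs $w_t=1$. If $g_t$ is stationary and predictable and
$|D_t-g_t|\le Cr_nM_t$, the properties of $m_t$ give
\begin{equation}\label{lin}
E\Big(N_n+\sum_tg_t\chi_t\Big)^2\le C\ell_n+CnE[g_t^2\min(1,|g_t|/h_t)].
\end{equation}

\noindent\textbf{Proof of Theorems \ref{t2} and \ref{t1}(ii).}
We first show that overfitting gains an amount of order $\ell_n$. For small
fixed $a$, the point $\theta_a=(\varphi^\circ,a,v_n,\pi^\circ)$ lies in
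$\Theta$ by (A3). Put $g_t=G(v_nX_t(0,\pi^\circ))$ and
$T_n=\ell_n^{-1}\sum_tg_t\chi_t$. By (\ref{der}),
$|D_t(\theta_a)-ag_t|\le Cr_nM_t$. Also $g_t/h_t\le Cv_n^{1/2}$. So
(\ref{lin}) gives $N_n(\theta_a)/\ell_n=-aT_n+o_p(1)$.

Since $X_t(a,\pi^\circ)\le Ch_t^2$ and $\xi^\circ=o(r_n)$, we have
$U_n(\theta_a)/\ell_n\le a^2W_n+o_p(1)$, where
$W_n=C\ell_n^{-1}\sum_tG^2(v_nh_t^2)/h_t$ is $O_p(1)$ by (\ref{mom}). Using
both signs of $a$, we get
\[
\min_\Theta S_n/\ell_n\le-|a||T_n|+a^2W_n+o_p(1).
\]
By (\ref{mom}) and Lemma~\ref{l1}(ii), every subsequential limit of $T_n$ is a
nondegenerate normal law. Taking $|a|$ small, and recalling (\ref{peel}), we
obtain $-\min_\Theta S_n\asymp_p\ell_n$. With (\ref{restr}), this proves
$LR_n\asymp_p\ell_n$.

Since $U_n\ge0$, it also follows from (\ref{approx}) that
$|N_n(\hat\theta_n)|/\ell_n$ is bounded away from zero in probability. By
(\ref{peel}), $d(\hat\theta_n)/r_n$ and $\sigma(\hat\theta_n)$ are $O_p(1)$. We
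compare these facts with Lemma~\ref{l4}. Part (i) shows that
$\hat v_n\topr0$, because $\sqrt n\,r_n=o(\ell_n)$. Part (iii), with small $y$,
shows that $\sigma(\hat\theta_n)\asymp_p1$. For $\kappa=4$, this says that
$|\hat a_n|\hat v_n\asymp_pv_n$. For $\kappa<4$, part (iv), with large $j_0$,
shows that $\hat v_n=O_p(v_n)$. As $a$ is bounded and $\sigma\le|a|v/v_n$, we
get $|\hat a_n|\asymp_p1$ and $\hat v_n\asymp_pv_n$. This proves
Theorem~\ref{t2}.

For Theorem~\ref{t1}(ii), we may assume that $r_n'\ge n^{-1/2}$. Choose
$\tau_n$ with $\xi^\circ(\tau_n)=(r_nr_n')^{1/2}$. By Theorem~\ref{t2},
$\hat\theta_n\in\Theta_2$ with probability tending to one. There
$d\ge|\xi^\circ|$, and Lemma~\ref{l3}(i) gives
$\En(\tau_n)\ge c(r_nr_n')^{1/2}-O_p(n^{-1})$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.}
By the preceding proofs, we may work on the set
\begin{equation}\label{local}
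\delta:=|\zeta-\varphi^\circ|\le Lr_n,\qquad v\le Lv_n,
\end{equation}
with $L$ fixed. By (A3), $\zeta$ can be varied freely in this set for large
$n$. We have
\[
\partial_\zeta U_n=\sum_t\{F(D_t/h_t)-\tau_0\}\,\partial_\zeta D_t.
\]
By (\ref{der}), both $|D_t|$ and $|\partial_\zeta D_t-Z_t|$ are at most
$C\{\delta M_t+G(v_nM_t^2)\}$. Replacing $\partial_\zeta D_t$ by $Z_t$ thus
changes $n^{-1}\partial_\zeta U_n$ by $O_p(\delta^2+V(v_n))$. This is
$o_p(\delta+v_n)$, as $\kappa>2$. Next, $D_t$ differs from
$D_t^0=Z_t^T(\zeta-\varphi^\circ)+aG(vX_t(a,\pi))$ by at most
$C\delta(\delta+v^{1/2})M_t$. Replacing $D_t$ by $D_t^0$ thus costs
$o_p(\delta)$. Finally, the supremum over (\ref{local}) of
\[
\frac{|Z_t|}{\delta+v_n}\Big|F(D_t^0/h_t)-\tau_0
-f(0)\frac{Z_t^T(\zeta-\varphi^\circ)+avX_t(a,\pi)/2}{h_t}\Big|
\]
tends to zero a.s. It is dominated by
$C|Z_t|\{|Z_t|+\sup_{a,\pi}X_t(a,\pi)\}/h_t$, which is integrable by (A5), so
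its mean tends to zero. Put $\zeta^\dagger=\varphi^\circ-av\,b(a,\pi)/2$. The
ergodic theorem, applied uniformly in $(a,\pi)$, now gives
\begin{equation}\label{grad}
n^{-1}\partial_\zeta U_n=f(0)J(\zeta-\zeta^\dagger)+o_p(\delta+v_n)
\quad\text{uniformly on (\ref{local}).}
\end{equation}

For pairs $\theta,\theta'$ with the same $(a,v,\pi)$, we have uniformly
\begin{equation}\label{net}
|N_n(\theta)-N_n(\theta')|=O_p\{(n\log n)^{1/2}|\zeta-\zeta'|+1\}.
\end{equation}
Indeed, round $\zeta$, $\zeta'$ and $(a,v,\pi)$ to $n^{-2}$-nets. By
(\ref{lip}) and (\ref{hold}), this changes $N_n$ by at most
$Cn^{-1}\sum_tM_t$. For the polynomially many rounded pairs, use
$|D_t(\theta)-D_t(\theta')|\le CM_t|\zeta-\zeta'|$, (\ref{azuma}) and a union
bound.

Compare $\hat\theta_n$ with the point obtained on replacing $\hat\zeta_n$ by
the corresponding $\zeta^\dagger$, and let $x_n=|\hat\zeta_n-\zeta^\dagger|$.
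Integrate (\ref{grad}) along the segment between them. With (\ref{approx}) and
(\ref{net}), this gives
\[
cx_n^2\le o_p\{x_n(x_n+v_n)\}+O_p\{(\log n/n)^{1/2}x_n+n^{-1}\}.
\]
Since $(\log n/n)^{1/2}=o(v_n)$, we get $x_n=o_p(v_n)$, which is the
expansion.

The function $b$ is continuous. It never vanishes, because the first
coordinate of $Jb(a,\pi)$ is $E[X_t(a,\pi)/h_t]/\psi^\circ(1)\ne0$. The exact
rates now follow from Theorem~\ref{t2} and Lemma~\ref{l3}(i). For $\kappa=4$,
use instead $|\hat a_n|\hat v_n\le d(\hat\theta_n)=O_p(v_n)$, valid on
$\Theta_2$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.}
(A5) holds by Remark~\ref{r1}. Here $Z_t=(1,Y_{t-1})^T$ and
$X_t(a,\pi)=\frac12(1-\beta_1)\sum_{k\ge1}\beta_1^{k-1}(\eps_{t-k}+a)^2$. Put
$\bar Y=Y_{t-1}-EY_{t-1}=\sum_{k\ge1}(\phi_1^\circ)^{k-1}\eps_{t-k}$. Given all
the $|\eps_s|$, the signs of the $\eps_s$ are independent and symmetric, and
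$h_t$ is fixed. Hence $E[\bar Y/h_t]=0$, and the second coordinate of
$b(a,\pi)$ is
\[
\frac{E[\bar YX_t(a,\pi)/h_t]}{E[\bar Y^2/h_t]}
=a\,\frac{(1-\beta_1)\sum_{k\ge1}(\beta_1\phi_1^\circ)^{k-1}E[\eps_{t-k}^2/h_t]}{E[\bar Y^2/h_t]}.
\]
The last fraction lies between two positive constants. Apply
Theorems~\ref{t2} and \ref{t3}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}.}
We again work on the sets (\ref{local}), with $\lambda=(a,v/v_n,\pi)$. Note
that now $\ell_n^2=ns_n^{-\kappa}$.

\emph{Step 1: the tail measure.} The change of variable from $y_0$ to $y_m$
cancels the factors $A^{\kappa/2}$. So, under $\nu$, we may equivalently give
$y_m$ the measure $c_0\kappa y^{-\kappa-1}\md y$ and take
$u_1^*,\ldots,u_m^*$ i.i.d.\ with law $F$, independently of $y_m$ and
$(x_k)_{k>m}$. We call this the forward description.

Condition on $u_{t-1},\ldots,u_{t-m}$, and use
$P(h_{t-m}>x)\sim c_0x^{-\kappa}$ and $E|u_t|^\kappa<\infty$. Dominated
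convergence gives $s^\kappa E\Psi(\e_t/s)\to\int\Psi\md\nu$ as $s\to\infty$,
for every bounded Lipschitz $\Psi$ that vanishes near $0$ and depends on $m$
coordinates. The last restriction can be dropped, because
$s^\kappa P(\sum_{k>m}\varrho^k|\eps_{t-k}|>\eta s)\le C(\varrho^m/\eta)^\kappa$,
and similarly for $\nu$. By Lemma~\ref{l1}(i), the measures
$\nu_n=\ell_n^{-2}\sum_t\delta_{\e_t/s_n}$ then converge in probability to
$\nu$, weakly on sets bounded away from $0$. Note also that
$h(sx)/s\to y_0(x)$ uniformly, and that $y_0(x)>0$ for $x\ne0$ by (\ref{y0}).

\emph{Step 2: the martingale part.} Put $g_t=g_\lambda(\e_t/s_n)$. By
(\ref{der}), $|D_t-g_t|\le Cr_nM_t$ on (\ref{local}). Since
$|g_\lambda(x)|\le C\min(\|x\|^2,\|x\|)$, the regions $\|x\|<\eta$ and
$\|x\|>1/\eta$ contribute at most $C(\eta^{4-\kappa}+\eta^{\kappa-2})$ to
$s_n^\kappa Eg_t^2$. Step~1 therefore gives
\[
s_n^\kappa E[(g_\lambda g_{\lambda'})(\e_t/s_n)]\to\int g_\lambda g_{\lambda'}\md\nu,
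\qquad s_n^\kappa E[g_t^2\min(1,|g_t|/h_t)]\to0.
\]
By (\ref{lin}) and Lemma~\ref{l1}(ii), the finite-dimensional laws of
$N_n/\ell_n$ converge to those of
$-\{\tau_0(1-\tau_0)\}^{1/2}\mathbb W(g_\lambda)$. By (\ref{size}), the set
(\ref{local}) is a block of size $C\ell_n$ in the coordinates
$((\zeta-\varphi^\circ)/r_n,\lambda)$. So (\ref{dudley}) gives weak convergence
in the uniform norm, to a continuous limit.

\emph{Step 3: the predictable part.} We claim the following.
\begin{itemize}
\item[(a)] Suppose that $\nu_n$ and the empirical law of $\e_t$ converge to
their limits. If $\theta_n$ lies in (\ref{local}) and $\lambda_n\to\lambda$,
then $\liminf U_n(\theta_n)/\ell_n\ge\mathbb U(\lambda)$.
\item[(b)] If $\mathbb U(\lambda)<\infty$, there are nonrandom
$\zeta_n=\varphi^\circ+O(r_n)$ with
$U_n(\zeta_n,a,zv_n,\pi)/\ell_n\topr\mathbb U(\lambda)$.
\end{itemize}
Given (a), claim (b) follows once we show that
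$\limsup EU_n/\ell_n\le\mathbb U(\lambda)$ at these points. We use that
$H(y)/y^2\to f(0)/2$ as $y\to0$ and $\tau\to\tau_0$.

Let $\kappa>3$. Along a subsequence, $(\zeta_n-\varphi^\circ)/v_n$ tends to
some $\zeta_*$, and $D/v_n\to Z^T\zeta_*+azX(a,\pi)/2$ uniformly on bounded
sets. By Fatou's lemma,
\[
\liminf U_n/\ell_n\ge\tfrac12f(0)E[\{Z_t^T\zeta_*+azX_t(a,\pi)/2\}^2/h_t]\ge\mathbb U(\lambda).
\]
For (b), take $\zeta_n=\varphi^\circ-azv_nb(a,\pi)/2$. Then
$h_tH(D_t/h_t)/v_n^2$ is dominated by the integrable variable
$C\{M_t^2+a^2z^2X_t^2(a,\pi)\}/h_t$, so its mean tends to
$\mathbb U(\lambda)$.

Let $\kappa<3$. Now $\ell_n=s_n$, so that
\[
U_n/\ell_n=\int s_nh(s_nx)\,H\{D(s_nx)/h(s_nx)\}\,\nu_n(\md x).
\]
Since $r_ns_n\to0$, we have $D(s_nx)\to g_\lambda(x)$ uniformly on bounded
sets. The integrand therefore tends to $\frac12f(0)g_\lambda^2/y_0$ uniformly
on $O_\eta=\{y_0(x)>\eta,\ \|x\|<1/\eta\}$. This set has a $\nu$-null
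boundary, by homogeneity. Letting $\eta\to0$ proves (a).

For (b), take $\zeta_n=\varphi^\circ$. Since $\xi^\circ=o(r_n)$, it suffices to
prove, for $az\ne0$, that
\begin{equation}\label{ui}
\lim_{\eta\to0}\limsup_{n\to\infty}\ r_n^{-2}
E[G^2(zv_nX_t(a,\pi))/h_t;\ \e_t/s_n\notin O_\eta]=0.
\end{equation}
Put $\omega=\beta_1^{(\kappa+1)/2}EA(u_t)^{-1/2}$, and note that
$c_{lk}=\beta_1^{k-1}c_{l1}$. The function $G^2(x)=x-2G(x)$ is convex and
vanishes at zero, so it is superadditive. Apply this to the sum in
$g_\lambda$, and integrate the $k$th term by the forward description with
$m=k$. This gives $\mathbb U(\lambda)\ge c_\lambda\sum_{k\ge0}\omega^k$ with
$c_\lambda>0$. Hence $\omega<1$.

On the other hand, $X_t(a,\pi)\le C\sum_{k\ge0}\beta_1^kh_{t-k}^2$, and $G$ is
subadditive. Also $h_t\ge h_{t-k}\prod_{j=1}^kA(u_{t-j})^{1/2}$, where the
product is independent of $h_{t-k}$. By (\ref{mom}),
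\[
E[G^2(Cv_n\beta_1^kh_{t-k}^2)/h_t]\le C\omega^kr_n^2.
\]
By Minkowski's inequality, the lags $k>m$ contribute at most $C\omega^m$ to
(\ref{ui}). The other lags together are bounded by $C_mG(v_nh_t^2)$, because
$h_t^2\ge(\beta_1^\circ)^kh_{t-k}^2$. By the tail bounds for $h_t$ and $M_t$,
they contribute at most $C_m(\eta^{3-\kappa}+\eta^{\kappa-1})$. Letting
$\eta\to0$ and then $m\to\infty$ proves (\ref{ui}).

\emph{Step 4: passage to the limit.} By Theorem~\ref{t2} and its proof,
$\hat\lambda_n$ and $(\hat\zeta_n-\varphi^\circ)/r_n$ are tight. Choose
countably many $\lambda$ such that the points $(\lambda,\mathbb U(\lambda))$
are dense in the finite part of the graph of $\mathbb U$. Given any
subsequence, pass to a further one and use Skorokhod's representation. We may
then assume that $\hat\lambda_n\to\lambda^*$ a.s., and that all the
convergences above hold a.s., including (b) at the chosen points. By
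(\ref{approx}), at each of these points,
\[
\mathbb S(\lambda^*)\le\liminf S_n(\hat\theta_n)/\ell_n
\le\limsup S_n(\hat\theta_n)/\ell_n\le\mathbb S(\lambda).
\]
So $\lambda^*$ minimizes $\mathbb S$, and
$S_n(\hat\theta_n)/\ell_n\to\mathbb S(\lambda^*)$. By (\ref{restr}),
$LR_n/\ell_n\to-\mathbb S(\lambda^*)$. By Theorem~\ref{t2}, $a^*z^*\ne0$ a.s.

\emph{Step 5: uniqueness.} We use a familiar differentiability argument;
compare Pimentel (2014). For a unit vector $e\in L^2(\nu)$, write
$\mathbb W(g)=\mathbb W(e)\langle e,g\rangle+\mathbb W'(g)$, with $\mathbb W'$
independent of $\mathbb W(e)$. Given $\mathbb W'$, the infimum of $\mathbb S$
over $\{z\le L\}$ is a finite concave function of $\mathbb W(e)$, so it is
differentiable almost everywhere. At a point of differentiability, all
minimizers have the same value of $\langle e,g_\lambda\rangle$. Let $e$ run
through a countable basis and $L$ through the integers. It follows that a.s.\
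all minimizers of $\mathbb S$ have the same $g_\lambda$.

Suppose that $g_\lambda=g_{\lambda'}\ne0$ in $L^2(\nu)$. Expand both sides in
powers of $y_0^2$, with $(u_k^*)$ fixed. The first two coefficients show that
$a=a'$ and that the two arguments of $G$ agree $\nu$-a.e. If
$zc_{lk}(\pi)\ne z'c_{lk}(\pi')$ for some $(l,k)$, take the smallest such $k$
and vary $u_k^*$ in the forward description. This gives a contradiction, so
$\lambda=\lambda'$. The minimizer is thus unique, and the whole sequence
converges in law. The last assertion follows from Theorem~\ref{t3}.
\hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80, 2153--2211.
\item Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Process. Appl.} 99, 95--115.
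\item Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\item Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{J. Bus. Econom. Statist.} 22, 367--381.
\item Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Ann. Statist.} 31, 833--851.
\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71, 285--317.
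\item Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}, Vol.~II, 807--810.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Koenker, R. and Zhao, Q. (1996). Conditional quantile estimation and inference for ARCH models. \emph{Econometric Theory} 12, 793--813.
\item Lee, S. and Noh, J. (2013). Quantile regression estimator for GARCH models. \emph{Scand. J. Stat.} 40, 2--20.
\item Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.
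\item Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.} 31, 807--832.
\item Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. \emph{Scand. J. Stat.} 43, 700--720. Results are numbered as in arXiv:1401.0688.
\item Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. \emph{J. Appl. Probab.} 51, 152--161.
\item Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Ann. Statist.} 36, 287--309.
\item Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.
\item She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with non-zero median GARCH-type noises. arXiv:2506.11509.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
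\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\item Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. \emph{J. Amer. Statist. Assoc.} 104, 1696--1712.
\item Zhang, R. and Ling, S. (2015). Asymptotic inference for AR models with heavy-tailed G-GARCH noises. \emph{Econometric Theory} 31, 880--890.
\item Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. \emph{J. R. Stat. Soc. B} 80, 975--993.
\item Zhu, Q. and Li, G. (2022). Quantile double autoregression. \emph{Econometric Theory} 38, 793--839.
\end{list}}

\end{document}
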